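# An Exact Worst-Case Theory of Ball-Proximal Optimization: Objective Gaps and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case objective gap of the Euclidean ball-proximal point method on closed convex functions, for every number of iterations and every prescribed sequence of radii. This answers a question of Richtárik and Li (2026). The proof characterizes all gap sequences that the method can produce from a given initial distance, and realizes each of them with a weighted $\ell_1$ norm. If $\ell$ is the sum of the radii divided by the initial distance to the solution set, the best bound on the relative gap in terms of $\ell$ alone is $1-\ell$ for $\ell\le 1/2$ and $\frac{\sqrt e}{2}e^{-2\ell^2}$ for $\ell\ge1/2$. We also find the exact worst case of the minimum subgradient norm.

For a constant radius, the worst-case gap is attained with equality in dimension $O(\log^4(2+\ell))$. In particular, the termination bound $\lceil D_0^2/t^2\rceil$ is attained for every initial distance $D_0$ and radius $t$, in a dimension polylogarithmic in $D_0/t$.

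**Keywords:** ball-proximal point method; convex optimization; exact worst-case analysis; finite termination; dimension dependence.

**Mathematics Subject Classification (2020):** 90C25, 90C60.

## 1 Introduction

Consider minimizing a convex function $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ by the ball-proximal point method
$$
x^{k+1}\in\operatorname*{arg\,min}_{\|x-x^k\|\le t_k}f(x),\qquad t_k>0, \tag{BPM}
$$
of Carmon et al. (2020, Appendix A) and Gruntkowska et al. (2025). As in Richtárik and Li (2026), we call a step *nonterminal* when it does not return a global minimizer. We ask how large a fraction of the initial objective gap can survive $K$ steps.

The answer rests on two constructions. The first shows that a few elementary inequalities are the only restrictions on the gaps of a BPM run. This reduces the worst-case problem to a concave program, which we solve (Sections 2 and 3). The second reproduces the extremal gaps, without error, in a space of very low dimension (Section 4).

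**Standing assumptions.** Both of the following hold throughout.

**Assumption 1 (Objective).** The function $f$ is proper, closed and convex, and has a nonempty set of minimizers $X^\star$.

**Assumption 2 (Iteration).** The run starts at $x^0\in\operatorname{dom}f\setminus X^\star$, solves each subproblem exactly, and stays at the first minimizer it finds.

Put $D_k=\operatorname{dist}(x^k,X^\star)$ and $\Delta_k=f(x^k)-\min f$. For a constant radius $t$, let $N_t$ be the first index with $x^{N_t}\in X^\star$. Fix $K\ge1$, radii $t_0,\dots,t_{K-1}$ and $D>0$, and write
$$
T_k=\sum_{i=k}^{K-1}t_i\quad(T_K=0),\qquad L=T_0,\qquad \ell=L/D .
$$
Let $W_d(D)$ be the supremum of $\Delta_K/\Delta_0$ over all instances on $\mathbb R^d$ with $D_0\le D$, and let $W(D)=\sup_dW_d(D)$. Table 1 lists the results.

*Table 1. Overview. Earlier bounds are those of Richtárik and Li (2026), and $J$ is defined in (1).*

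| Quantity | Setting | Earlier result | This paper | See |
|---|---|---|---|---|
| Objective gap | Any radii | Upper bound $\prod_k(1-t_k/D_k)$ | Formula for $W(D)$ | §3.1 |
| Objective gap | Constant radius | $W(D)<J$, sharpness open | Exact value, with $\frac{\sqrt e}2J\le W(D)$ | §3.2 |
| Stationarity | Any radii | Upper bounds | Exact supremum | §3.3 |
| Dimension of a worst case | Constant radius | None | $O(\log^4(2+\ell))$ | §4 |
| Count $\lceil D_0^2/t^2\rceil$ | Constant radius | Asymptotically sharp for $d\approx D_0^2/t^2$ | Attained for $d=O(\log^4(2+D_0/t))$ | §4 |

### 1.1 From the Jensen bound to the exact factor

For a constant radius $t$ and $K<S:=D^2/t^2$, Richtárik and Li (2026, Theorem 3.4) prove
$$
W(D)\le J:=\Big(\frac{S-K}{S+K}\Big)^K\le e^{-2\ell^2}. \tag{1}
$$
Their Remark 3.5 refines this to $W(D)\le r_\star<J$, where $r_\star\in(0,1)$ solves
$$
H(r):=r^2+\frac KS\,\frac{1+r^{1/K}}{1-r^{1/K}}=1. \tag{2}
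$$
These are the strongest dimension-free gap bounds known to us. That paper leaves open the optimal factor, the sharpness of $r_\star$, and the asymptotic sharpness of (1).

We settle all three points. Theorem 3.1 gives the optimal factor, for arbitrary radii. Corollary 3.4 shows that it is strictly smaller than $r_\star$ whenever $K\ge2$. The same corollary shows that the largest gain over $J$ is the factor $\sqrt e/2\approx0.824$, so the exponent in (1) cannot be improved. By Theorem 4.1, no further gain is available from a bound on the dimension, unless that bound is polylogarithmic in $\ell$.

### 1.2 Related work

Carmon et al. (2020) obtain a geometric rate for BPM by moving along the segment to a minimizer. Gruntkowska et al. (2025) prove $N_t\le\lceil D_0^2/t^2\rceil$. Richtárik and Li (2026, Theorem 4.11) show that this count is asymptotically sharp, using one dimension per step. Abdikarimova et al. (2026) treat inexact steps.

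Our formulation follows the performance estimation viewpoint of Drori and Teboulle (2014) and Taylor et al. (2017). The latter determine the worst case of the proximal point method with prescribed stepsizes, and find it in one dimension. The proximal parameters of BPM depend on the objective, and one dimension is not enough in general.

Siegel and Wojtowytsch (2023) study which decay rates convex gradient flows can realize. Gupta et al. (2021) obtain long gradient paths from separable objectives whose coordinates converge one after another, a mechanism we use in Section 2. Section 4 uses screw curves in the sense of von Neumann and Schoenberg (1941), sampled by the random Fourier feature method of Rahimi and Recht (2007).

## 2 Gap sequences and the distance they require

We need one known fact about a step. Its first part is Lemma 2.1 of Richtárik and Li (2026), which goes back to Gruntkowska et al. (2025). The converse holds because $x-tg/\|g\|$ is the only minimizer of $\langle g,\cdot\rangle$ on the ball.

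**Lemma 2.1 (Radial subgradients).** *If a nonterminal step of radius $t$ from $x$ returns $x^+$, then $x^+=x-tg/\|g\|$ for some nonzero $g\in\partial f(x^+)$. Conversely, any $x^+$ with this property is the unique output of the step.*

For a run of $K$ nonterminal steps, define
$$
a_k=\frac{\Delta_k-\Delta_{k+1}}{t_k},\qquad w_k=\frac{\Delta_{k+1}}{a_k}\qquad(0\le k<K).
$$
Thus $w_k$ is the further distance needed to close the gap at the slope $a_k$ of step $k$. We call $w$ the *profile* of the run. It determines the gaps up to scale, since $\Delta_{k+1}/\Delta_k=w_k/(w_k+t_k)$. Set
$$
P(w)=\prod_{k<K}\frac{w_k}{w_k+t_k},\qquad Q(w)=\sum_{k<K}(t_k^2+2t_kw_k)+w_{K-1}^2 .
$$
Call $w\in(0,\infty)^K$ *admissible* if $w_k\le w_{k+1}+t_{k+1}$ for all $k<K-1$. Because $a_kw_k=a_{k+1}(w_{k+1}+t_{k+1})$, this says that the slopes do not increase.

**Theorem 2.2 (Characterization of profiles).** *A vector $w$ is the profile of a run of $K$ nonterminal steps with $D_0\le D$, in some dimension, if and only if $w$ is admissible and $Q(w)\le D^2$.*

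*Moreover, every admissible $w$ is realized by a weighted $\ell_1$ norm in dimension at most $K$, with*
$$
D_0^2=Q(w),\qquad D_K=w_{K-1},\qquad \operatorname{dist}(0,\partial f(x^K))=a_{K-1}.
$$

Appendix B.1 contains the proof. The inequalities behind necessity all occur, in some form, in Sections 2 and 3 of Richtárik and Li (2026). The new point is sufficiency: together they capture everything that convexity implies about the gaps.

## 3 Exact objective-gap bounds for BPM

By Theorem 2.2, $W(D)=0$ when $D^2\le\sum_kt_k^2$. In this section we therefore assume $D^2>\sum_kt_k^2$.

### 3.1 The worst-case factor

For $c>0$, let $\omega_k(c)=\sqrt{c^2+t_k^2/4}-t_k/2$, the positive root of $\omega(\omega+t_k)=c^2$. For $y>0$, define
$$
c(y)=\min_{0\le j<K}(y+T_j)\sqrt{y/T_j}. \tag{3}
$$

**Theorem 3.1 (Exact objective-gap bound).** *There is a unique $y>0$ such that, with $c=c(y)$ and $p$ any index attaining the minimum in (3),*
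$$
\sum_{k<p}t_k\sqrt{t_k^2+4c^2}+(y+T_p)^2=D^2. \tag{4}
$$
*For this $y$,*
$$
\boxed{\,W(D)=\frac{y}{y+T_p}\prod_{k<p}\frac{\omega_k(c)}{\omega_k(c)+t_k}\,} \tag{5}
$$
*The supremum is attained by a weighted $\ell_1$ norm. Every run attaining it has the profile*
$$
w_k=\omega_k(c)\quad(k<p),\qquad w_k=y+T_{k+1}\quad(k\ge p). \tag{6}
$$

See Appendix B.2 for the proof. The extremal run has two phases. In the first $p$ steps, each contraction factor depends only on $t_k/c$. In the remaining steps, the iterates move straight toward a minimizer and stop at distance $y$ from it.

**Example 3.2 (Two steps).** Let $t_0=t_1=1$ and $D^2=4+\sqrt{17}$. Then $y=1$, $c=2$, $p=1$, and $W(D)=(9-\sqrt{17})/16\approx0.305$. For comparison, $J\approx0.366$ and $r_\star\approx0.323$, while $f(x)=|x|$ gives only $0.298$.

### 3.2 Explicit bounds and the sharpness of the Jensen estimate

Maximizing over all ways to divide a given total radius eliminates the scalar equation (4).

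**Corollary 3.3 (Optimal bound for a given total radius).** *For arbitrary radii,*
$$
W(D)\le\Phi(\ell):=\begin{cases}1-\ell,&\ell\le1/2,\\[2pt] \dfrac{\sqrt e}{2}\,e^{-2\ell^2},&\ell\ge1/2.\end{cases}
$$
*Equality holds if $\ell\le1/2$. For any fixed $L$ and $D$, we have $W(D)\to\Phi(\ell)$ as $\max_kt_k\to0$.*

**Corollary 3.4 (Comparison with the Jensen bounds).** *For a constant radius and $K<S$,*
$$
\frac{\sqrt e}{2}\,J\le W(D)<J,
$$
*and both constants are best possible. If $K\ge2$, then $W(D)<r_\star$.*

These are proved in Appendices B.3 and B.4.

### 3.3 The worst case for stationarity

The same characterization determines the worst final subgradient norm. If $D\ge L$, let $\hat w_k=T_{k+1}$. If $D<L$, let $\hat w_k=\min\{\omega_k(c),T_{k+1}\}$, with $c$ chosen so that $Q(\hat w)=D^2$. Such a $c$ exists because $Q(\hat w)$ moves continuously from $\sum_kt_k^2$ to $L^2$ as $c$ grows.

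**Theorem 3.5 (Exact stationarity bound).** *Over all instances with $D_0\le D$,*
$$
\sup\frac{\operatorname{dist}(0,\partial f(x^K))}{\Delta_0}=\frac1{t_{K-1}}\prod_{k<K-1}\frac{\hat w_k}{\hat w_k+t_k}.
$$

The proof is in Appendix B.5. For $D\ge L$, the right side equals $1/L$.

## 4 Attaining the worst case in low dimension

The instances of Theorem 2.2 use one coordinate for each change of slope. For a constant radius, far fewer suffice.

**Theorem 4.1 (Exact attainment in polylogarithmic dimension).** *There is an absolute constant $C$ with the following property. If $t_k\equiv t$, $Kt^2<D^2$ and*
$$
d\ge C\log^4(2+Kt/D),
$$
*then $W_d(D)=W(D)$. This value is attained by a maximum of finitely many linear functions, with $D_0=D$.*

Appendix B.9 gives the proof. Taking $K=\lceil D^2/t^2\rceil-1$ produces a run with $K$ nonterminal steps. This yields the next statement, whose case $D\le t$ is trivial.

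**Corollary 4.2 (Exact termination count).** *For all $D,t>0$ and $d\ge C\log^4(2+D/t)$, the largest value of $N_t$ over instances on $\mathbb R^d$ with $D_0\le D$ is $\lceil D^2/t^2\rceil$.*

Some power of the logarithm is necessary. Richtárik and Li (2026, Lemma 4.4 and Theorem 4.5) show that a nonterminal run satisfies $L\le8\sqrt d\,(1+4\sqrt d)^dD_0$. Hence $W_d(D)>0$ requires $d=\Omega(\log\ell/\log\log\ell)$ as $\ell\to\infty$.

### 4.1 Building the trajectory backward

Scale so that $t=1$, and take $y,c,p$ from Theorem 3.1. If $p=0$, then $f(x)=|x|$ is extremal, so suppose $p\ge1$. Put
$$
u=\omega_0(c),\qquad R=y+K-p,\qquad b=2u+1,\qquad q=\frac u{u+1}.
$$
Then $D^2=R^2+pb$ and $W(D)=q^py/R$. Formula (11) in Appendix B.2, at $k=p-1$ and $k=p$, gives $u\le R\le u+1$.

We number the first phase backward from its last point. The target values, distances and slopes are
$$
F_i=q^{-i},\qquad \rho_i=\sqrt{R^2+ib},\qquad \alpha_0=\frac1R,\qquad \alpha_i=F_i-F_{i-1}=\frac{F_{i-1}}u\quad(i\ge1).
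$$
The slopes $\alpha_i$ are nondecreasing.

**Definition 4.3 (Chains).** Given unit vectors $v_0,\dots,v_m$, set $z_i=Rv_0+v_1+\dots+v_i$ and $g_i=\alpha_iv_i$. The vectors form a *chain of length $m$* if
$$
\langle g_{i+1}-g_i,z_j\rangle\le0\quad(0\le j\le i<m),\qquad\text{with equality for }j=i. \tag{7}
$$
Let $B=10^4b$. The chain is *extendable* if the orthogonal projection of every $z_j$ onto $\operatorname{span}\{z_m,v_m\}$ is a nonnegative combination of $z_m$ and $z_m-20Bv_m$.

**Lemma 4.4 (Values along a chain).** *In a chain, $\|z_i\|=\rho_i$. Also $\langle g_i,z_j\rangle\le F_j$ for all $i,j$, with equality if $j\in\{i-1,i\}$.*

A chain read in reverse is therefore a BPM run on $\max\{0,\max_i\langle g_i,\cdot\rangle\}$. Extendability lets two vectors stand in for the whole existing chain when we lengthen it.

### 4.2 Starting and extending a chain

**Lemma 4.5 (Initial chain).** *For each $A\ge3$, there is an extendable chain of length $\lceil Ab\rceil$ in a dimension bounded in terms of $A$ alone.*

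**Lemma 4.6 (Extension).** *There are absolute constants $A\ge3$ and $\delta_0>0$ with the following property. Any extendable chain of length $m\ge Ab$ can be continued to an extendable chain of length at least $(1+\delta_0/2)m$ by adding $O(\log^3(m/b))$ dimensions.*

Appendices B.6–B.8 prove the three lemmas. The continuation has two components. A sampled screw curve provides slack in the inequalities of (7), and a slow planar spiral enforces the equalities.

## 5 Discussion

The dimension-free worst case of BPM with prescribed radii is now known exactly, both for the objective gap and for stationarity. For a constant radius, the least dimension that supports the worst gap is $(\log\ell)^{\Theta(1)}$ as $\ell\to\infty$.

We have not determined the exponent in this dimension, which lies between $1$ and $4$, or the value of $W_d(D)$ below the threshold. Theorem 4.1 does not cover variable radii. Finally, the symmetric Bregman distance studied by Richtárik and Li is not determined by the profile, so its exact worst case needs a separate argument.

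## References

- A. Abdikarimova, A. Mahran, P. Richtárik (2026). Convergence guarantees for the broximal point method under perturbations. arXiv:2611.01933.
- Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian (2020). Acceleration with a ball optimization oracle. *NeurIPS* 33.
- Y. Drori, M. Teboulle (2014). Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.* 145, 451–482.
- K. Gruntkowska, H. Li, A. Rane, P. Richtárik (2025). The ball-proximal (= broximal) point method: a new algorithm, convergence theory, and applications. arXiv:2502.02002.
- C. Gupta, S. Balakrishnan, A. Ramdas (2021). Path length bounds for gradient descent and flow. *JMLR* 22(68), 1–63.
- J. von Neumann, I. J. Schoenberg (1941). Fourier integrals and metric geometry. *Trans. Amer. Math. Soc.* 50, 226–251.
- A. Rahimi, B. Recht (2007). Random features for large-scale kernel machines. *NeurIPS* 20.
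- P. Richtárik, H. Li (2026). A sharper theory of ball-proximal optimization: convergence and radius selection. arXiv:2609.35147.
- J. W. Siegel, S. Wojtowytsch (2023). A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces. arXiv:2310.17610.
- A. B. Taylor, J. M. Hendrickx, F. Glineur (2017). Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.* 27, 1283–1313.

## Appendix A: Auxiliary results

Let
$$
r_0(s)=\int_0^12(1-\theta)\cos(\theta s)\,d\theta=\frac{2(1-\cos s)}{s^2}.
$$
Then $0\le r_0(s)\le\min\{1,4/s^2\}$, $r_0\ge0.9$ on $[0,1]$, and $\int_0^\infty r_0=\pi$.

**Lemma A.1 (A sampled screw curve).** *There is an absolute constant $C_1\ge1$ such that, for every $T\ge10$, some smooth curve $Y:\mathbb R\to\mathbb R^d$ with $d\le C_1\log^3T$ has the following properties.*

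1. *$\|Y\|^2$ is constant and at most $C_1T$. Also $\|Y'\|=1$ and $\|Y''\|\le1$.*
2. *$\langle Y'(s),Y'(s')\rangle=r(s-s')$, where $|r(s)-r_0(s)|\le10^{-3}$ for $0\le s\le T$.*
3. *$I(s):=\int_0^sr$ satisfies $\frac12\min\{s,1\}\le I(s)\le3.2$ for $0\le s\le T$.*

*Proof.* Let $\varepsilon=10^{-5}$, $\theta_0=\varepsilon/(2T)$ and $\Lambda=\log(1/\theta_0)$. Draw $\theta_1,\dots,\theta_M$ independently with density $1/(\Lambda\theta)$ on $[\theta_0,1]$. Set
$$
\beta_k=\frac{2\Lambda\theta_k(1-\theta_k)}M,\qquad \tilde r(s)=\sum_k\beta_k\cos(\theta_ks),\qquad \tilde I(s)=\sum_k\beta_k\frac{\sin(\theta_ks)}{\theta_k}.
$$
On $[0,T]$, the expectations of $\tilde r(s)$ and $\tilde I(s)$ are within $2\theta_0T=\varepsilon$ of $r_0(s)$ and $\int_0^sr_0$.

Every summand has absolute value at most $2\Lambda/M$. By Hoeffding's inequality, each sum deviates from its mean at a given $s$ by more than $\varepsilon$ with probability at most $2\exp(-M\varepsilon^2/(8\Lambda^2))$. Both sums and their means are $2\Lambda$-Lipschitz. Take a union bound over a grid of mesh $\varepsilon/(4\Lambda)$. For some $M=O(\log^3T)$, both total errors are then at most $3\varepsilon$ on all of $[0,T]$, with probability greater than $1/2$.

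Also $\mathbb E\sum_k\beta_k/\theta_k^2\le2/\theta_0$, so this sum is at most $4/\theta_0$ with probability at least $1/2$. Fix a sample with both properties. Put $\sigma=\tilde r(0)\in[1-3\varepsilon,1+3\varepsilon]$ and
$$
Y(s)=\Big(\frac{\sqrt{\beta_k/\sigma}}{\theta_k}\,(\cos\theta_ks,\ \sin\theta_ks)\Big)_{k=1}^M .
$$
Property 1 follows, and $r=\tilde r/\sigma$. After this normalization both errors are at most $13\varepsilon$. This gives property 2, the upper bound in property 3, and its lower bound for $s\ge1$. For $s\le1$, use $r(s)\ge1-s^2/2\ge1/2$. ∎

## Appendix B: Proofs

### B.1 Proof of Theorem 2.2

*Necessity.* Let $g^k\in\partial f(x^{k+1})$ be given by Lemma 2.1, and let $x^\star$ be the minimizer nearest to $x^0$. Testing the subgradient inequality at $x^k$ gives $a_k\ge\|g^k\|>0$. For $k<K-1$, testing it at $x^{k+2}$ gives $a_{k+1}\le\|g^k\|$. Hence $w$ is admissible.

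Testing it at $x^\star$ gives
$$
\Big\langle \frac{g^k}{\|g^k\|},\,x^{k+1}-x^\star\Big\rangle\ge\frac{\Delta_{k+1}}{\|g^k\|}\ge w_k .
$$
Therefore
$$
\|x^k-x^\star\|^2-\|x^{k+1}-x^\star\|^2\ge t_k^2+2t_kw_k,\qquad \|x^K-x^\star\|\ge w_{K-1}. \tag{8}
$$
Summing yields $D_0^2\ge Q(w)$.

*Sufficiency.* Given an admissible $w$, define $\Delta_0=1$, $\Delta_{k+1}=\Delta_kw_k/(w_k+t_k)$, $a_k=\Delta_{k+1}/w_k$, and $a_K=0$. The $a_k$ are nonincreasing. Put
$$
\beta_i=\sqrt{a_i^2-a_{i+1}^2}\quad(0\le i<K),\qquad s_k=\sum_{j<k}t_j/a_j .
$$
Let $\sigma_i=s_{i+1}$ for $i<K-1$, and let $\sigma_{K-1}=s_K+w_{K-1}/a_{K-1}$. Omitting coordinates with $\beta_i=0$, define
$$
f(x)=\sum_i\beta_i|x_i|,\qquad x_i^k=\beta_i(\sigma_i-s_k)_+,\qquad g_i^k=\beta_i\mathbf 1_{\{i\ge k\}} .
$$
Then $\|g^k\|=a_k$, $x^k-x^{k+1}=(t_k/a_k)g^k$, and $g^k\in\partial f(x^k)\cap\partial f(x^{k+1})$. By Lemma 2.1 this is a BPM run, and $f(x^k)-f(x^{k+1})=t_ka_k$.

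Only the last coordinate of $x^K$ is nonzero, and it equals $w_{K-1}$. Thus $f(x^K)=\Delta_K$, and so $f(x^k)=\Delta_k$ for all $k$. The claims about $D_K$ and $\partial f(x^K)$ follow too. Finally, $X^\star=\{0\}$ and $\langle g^k,x^{k+1}\rangle=\Delta_{k+1}$. So (8) holds with equality, and $D_0^2=Q(w)$. ∎

### B.2 Proof of Theorem 3.1

By Theorem 2.2, we must maximize $P$ over admissible vectors with $Q\le D^2$. Since $\omega_k(c)\le c\le\omega_{k+1}(c)+t_{k+1}$, the vector
$$
\big(\min\{\omega_k(c),\,s+T_{k+1}\}\big)_{k<K}\quad\text{is admissible for all }c,s>0. \tag{9}
$$

*The candidate.* Fix $y>0$, and take $c=c(y)$ and a minimizing index $p$. Define
$$
\pi_k=t_k\Big(\frac{c^2}{(y+T_k)(y+T_{k+1})}-1\Big).
$$
Telescoping and (3) give
$$
\sum_{k\ge j}\pi_k=\frac{c^2T_j}{y(y+T_j)}-T_j\le y\quad(0\le j\le K),\qquad\text{with equality at }j=p. \tag{10}
$$
Hence $\pi_p\ge0$, and $\pi_{p-1}\le0$ if $p\ge1$. As $\pi_k/t_k$ increases with $k$, we have $\pi_k\le0$ for $k<p$ and $\pi_k\ge0$ for $k\ge p$. The sign of $\pi_k$ is that of $\omega_k(c)-y-T_{k+1}$. So the vector (6) equals
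$$
w_k=\min\{\omega_k(c(y)),\,y+T_{k+1}\}. \tag{11}
$$
It is admissible, does not depend on the choice of $p$, and has $w_{K-1}=y$.

By (11), $Q(w)$ is continuous and strictly increasing in $y$, with limits $\sum_kt_k^2$ and $\infty$. It equals the left side of (4). Thus (4) has a unique solution, which we now fix.

*Optimality.* Define
$$
\psi_k(s)=\log\frac s{s+t_k}-\frac{t_k^2+2t_ks}{2c^2},\qquad
\mathcal L(w')=\log P(w')-\frac{Q(w')}{2c^2}=\sum_k\psi_k(w'_k)-\frac{(w'_{K-1})^2}{2c^2}.
$$
These functions are strictly concave, and $\psi_k$ is maximal at $\omega_k(c)$. Moreover, $c^2\psi_k'(w_k)$ equals $0$ for $k<p$ and $\pi_k$ for $k\ge p$.

An admissible $w'$ satisfies $w'_k\le w'_{K-1}+T_{k+1}$. Hence $w'_k-w_k\le w'_{K-1}-y$ for $k\ge p$. By (10),
$$
c^2\langle\nabla\mathcal L(w),w'-w\rangle=\sum_{k\ge p}\pi_k(w'_k-w_k)-y(w'_{K-1}-y)\le0 .
$$
So $w$ is the unique maximizer of $\mathcal L$ among admissible vectors. If $w'\ne w$ is admissible and $Q(w')\le D^2=Q(w)$, then $P(w')<P(w)$. The value $P(w)$ is (5), and Theorem 2.2 realizes it. ∎

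### B.3 Proof of Corollary 3.3

The function $T\mapsto(y+T)\sqrt{y/T}$ decreases on $(0,y]$, increases afterward, and has minimum $2y$. If $\ell\le1/2$, then $y=D-L\ge L$ and $p=0$ solve (4). Hence $W(D)=1-\ell$.

Let $\ell>1/2$. Split a radius $t_k$ into $t'+t''$, and replace $w_k$ by the pair $(w_k+t'',w_k)$. This preserves admissibility, $P$ and $Q$. So refining the radii cannot decrease $W(D)$, and it suffices to prove the limit statement.

Fix $y\in(0,L)$ and let $\max_kt_k\to0$. Then $T_p\to y$ and $c\to2y$, so the left side of (4) tends to $4y(L-y)+4y^2=4yL$. By monotonicity, the solution of (4) tends to $y_0=D^2/(4L)<L$. Along these solutions, $T_p\to y_0$ and $c\to2y_0$. Since $\log\frac{\omega_k}{\omega_k+t_k}=-t_k/c+O(t_k^2)$, formula (5) gives
$$
\log W(D)\to-\log2-\frac{L-y_0}{2y_0}=\frac12-\log2-2\ell^2. \qquad ∎
$$

### B.4 Proof of Corollary 3.4

Scale so that $t=1$, and keep $y,c,w,\mathcal L$ from Appendix B.2. Write $\psi=\psi_k$ and $\omega=\omega_k(c)$.

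*Lower bound.* Let $\Psi(s)=\sum_k\psi(\min\{\omega,s+T_{k+1}\})$, so that $\Psi(c)=K\psi(\omega)$. For $0<s<c$,
$$
\Psi'(s)=\sum_k\Big(\int_{s+T_{k+1}}^{s+T_k}(\sigma^{-2}-c^{-2})\,d\sigma\Big)_+\le\int_s^c(\sigma^{-2}-c^{-2})\,d\sigma=\frac{(c-s)^2}{c^2s}.
$$
Integration gives $\Psi(c)-\Psi(c/2)\le\log2-5/8$. Comparing $w$ with the vector (9) for $s=c/2$, we obtain
$$
\log W(D)-\frac S{2c^2}=\mathcal L(w)\ge\Psi(c/2)-\frac18\ge K\psi(\omega)+\frac12-\log2 .
$$
Also $K\psi(\omega)\ge K\psi\big(\frac{S-K}{2K}\big)=\log J-\frac S{2c^2}$. Hence $W(D)\ge\frac{\sqrt e}2J$.

*Upper bounds.* The inequality $W(D)\le r_\star<J$ was recalled in Section 1.1. Now let $K\ge2$, and write $W=W(D)$. With $q_k=w_k/(w_k+1)$, we have $1+2w_k=(1+q_k)/(1-q_k)$, which is strictly convex in $\log q_k$. Thus
$$
\sum_k(1+2w_k)\ge K\,\frac{1+W^{1/K}}{1-W^{1/K}},
$$
with strict inequality unless every $w_k$ equals $y$.

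Every run satisfies $\Delta_K/\Delta_0\le D_K/D_0$ (Richtárik and Li, 2026, Corollary 3.2). For the instance of Theorem 2.2, this reads $WD\le y$. If every $w_k$ equals $y$, this inequality is strict, because $D\le y+K<y(1+1/y)^K=y/W$. In either case $S\,H(W)<Q(w)=S$. As $H$ is increasing, $W<r_\star$.

*The constants.* Let $K\to\infty$ with $\ell\ge1/2$ fixed. Then $J\to e^{-2\ell^2}$, so $W/J\to\sqrt e/2$ by Corollary 3.3. For $K=1$ and $S\to\infty$, we have $W/J\to1$. ∎

### B.5 Proof of Theorem 3.5

Only nonterminal runs matter. For these, Appendix B.1 gives $\operatorname{dist}(0,\partial f(x^K))\le\|g^{K-1}\|\le a_{K-1}$.

Put $w'_k=(\Delta_{k+1}-\Delta_K)/a_k$. Since the slopes do not increase, $w'_k\le T_{k+1}$. Since $0\le w'_k\le w_k$, we have $Q(w')\le D^2$. Furthermore,
$$
t_{K-1}a_{K-1}=\Delta_{K-1}-\Delta_K=(\Delta_0-\Delta_K)\prod_{k<K-1}\frac{w'_k}{w'_k+t_k}.
$$
If $D\ge L$, then $w'_k\le\hat w_k$, and the upper bound follows. If $D<L$, define $\psi_k$ as in Appendix B.2, with the $c$ of Section 3.3. For $k<K-1$, the point $\hat w_k$ maximizes $\psi_k$ on $(0,T_{k+1}]$. Summing over these $k$ and using $Q(w')\le Q(\hat w)$ gives the upper bound again.

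For sharpness, take
$$
w=\big((1-\varepsilon)\hat w_0,\dots,(1-\varepsilon)\hat w_{K-2},\,\varepsilon'\big).
$$
This vector is admissible, and $Q(w)\le D^2$ when $\varepsilon'>0$ is small enough. Its realization in Theorem 2.2 satisfies
$$
\frac{\operatorname{dist}(0,\partial f(x^K))}{\Delta_0}=\frac1{t_{K-1}+\varepsilon'}\prod_{k<K-1}\frac{w_k}{w_k+t_k}.
$$
Let $\varepsilon'\to0$ and then $\varepsilon\to0$. ∎

### B.6 Proof of Lemma 4.4

We have $\langle g_0,z_0\rangle=F_0$. The equalities in (7) give, by induction,
$$
\langle g_i,z_{i-1}\rangle=F_{i-1},\qquad \langle g_i,z_i\rangle=F_{i-1}+\alpha_i=F_i .
$$
Hence $\langle v_i,z_{i-1}\rangle=u$ and $\langle v_i,z_i\rangle=u+1$ for $i\ge1$. In particular, $\|z_i\|^2=\|z_{i-1}\|^2+b$.

For $j\le i$, (7) gives $\langle g_i,z_j\rangle\le\langle g_j,z_j\rangle=F_j$. For $j>i$, we have $\langle g_i,z_j\rangle\le F_i+(j-i)\alpha_i\le F_j$, because the slopes are nondecreasing. ∎

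### B.7 Proof of Lemma 4.5

*Construction.* Let $m=\lceil Ab\rceil\le2Ab$, $\delta=e^{-12A}/(8A)$ and $h=\lceil\delta u\rceil\ge\delta b/3$. Divide $1,\dots,m$ into $n=\lceil m/h\rceil\le7A/\delta$ consecutive blocks of at most $h$ indices. Work in $\mathbb R^{n+1}$ with standard basis $e_0,\dots,e_n$, and set $v_0=e_0$.

Suppose $g_0,\dots,g_{i-1}$ have been chosen with positive $e_0$-coordinates, and let $i$ lie in block $s$. For $j<i$, put $\tau_j=\langle z_j,e_s\rangle/\langle z_j,e_0\rangle$. Define
$$
g_i=g_{i-1}+\mu_i(e_s-\tau_{i-1}e_0),
$$
where $\mu_i\ge0$ is chosen so that $\|g_i\|=\alpha_i$. This is possible because $\alpha_i\ge\alpha_{i-1}$.

We check that $\langle g_i,e_0\rangle>0$. At most $h-1$ earlier vectors $v_j$ have a nonzero $e_s$-coordinate, and $\langle z_{i-1},e_0\rangle\ge R\ge u$. So $0\le\tau_{i-1}\le(h-1)/u<\delta$. If $u<1$, then $h=1$ and the $e_0$-coordinate never changes. If $u\ge1$, then $m\le6Au$, so $\alpha_i/\alpha_0\le(1+1/u)^m\le e^{6A}$. In that case,
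$$
\langle g_i,e_0\rangle\ge\alpha_0-\delta\sum_{j\le i}\mu_j=\alpha_0-\delta\sum_{k\ge1}\langle g_i,e_k\rangle\ge\alpha_0-\delta\sqrt n\,\alpha_i\ge\alpha_0\big(1-\sqrt{7/8}\big)>0 .
$$
Thus the construction continues, and all $v_i$ have nonnegative coordinates.

*The chain condition.* As $j$ grows, $\langle g_j,e_s\rangle$ does not decrease and $\langle g_j,e_0\rangle$ does not increase. Hence the ratios $\langle v_j,e_s\rangle/\langle v_j,e_0\rangle$ are nondecreasing. The $\tau_j$ are weighted running averages of these ratios, so they are nondecreasing too. Now (7) follows from
$$
\langle g_i-g_{i-1},z_j\rangle=\mu_i\langle z_j,e_0\rangle(\tau_j-\tau_{i-1})\qquad(j<i).
$$

*Extendability.* We first claim that $q^{m-j}\rho_m^2\le\rho_j^2$ for $0\le j\le m$. The left side is convex in $j$, the right side is affine, and they agree at $j=m$. At $j=0$, use $R\ge u$ and $m\ge2b+1$ to get
$$
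R^2(1+1/u)^m\ge R^2+\tbinom m2\ge R^2+mb .
$$
This proves the claim.

Write the projection of $z_j$ as $\gamma z_m-\nu v_m$. Lemma 4.4 gives $\langle v_m,z_j\rangle\le(u+1)q^{m-j}$. Nonnegativity of the coordinates gives $\langle z_m,z_j\rangle\ge\rho_j^2$. Therefore
$$
\nu\big(\rho_m^2-(u+1)^2\big)=(u+1)\langle z_m,z_j\rangle-\rho_m^2\langle v_m,z_j\rangle\ge0 .
$$
Since $\rho_m^2-(u+1)^2\ge(m-1)b>0$, we get $\nu\ge0$. Also $0\le\langle v_m,z_j\rangle=\gamma(u+1)-\nu$. Hence $0\le\nu\le20B\gamma$, which is the required condition. ∎

### B.8 Proof of Lemma 4.6

*Parameters.* Let $\delta_0=(4\cdot10^6C_1)^{-1}$, with $C_1$ from Lemma A.1. Put
$$
n=\lfloor\delta_0m\rfloor,\qquad m'=m+n,\qquad T=n/B,\qquad \rho=\rho_m,\qquad \eta=2b/\rho .
$$
We have $b\ge1$ and $\rho^2\ge mb\ge Ab^2$. So a sufficiently large absolute constant $A$ ensures
$$
T\ge10,\qquad n\ge\delta_0m/2,\qquad \eta^2\le10^{-4},\qquad 20B\le\rho/8 .
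$$
The choice of $\delta_0$ gives $n\eta^2\le b$, $n\eta\le\rho/100$ and $C_1B^2T\le\rho^2/400$.

We first construct points $z_i=(Y_i,\zeta_i)$, for $m-1\le i\le m'$, in a separate space $E'$. They are attached to the given chain at the end.

*The two components.* Take $Y$ from Lemma A.1, and set $Y_i=\kappa BY(i/B)$. Choose $\kappa>0$ so that
$$
\|Y_i-Y_{i-1}\|^2=\kappa^2\int_0^1\!\!\int_0^1r\Big(\frac{s-s'}B\Big)\,ds\,ds'=1-\eta^2 .
$$
Since $1-s^2/2\le r(s)\le1$, we have $|\kappa^2-1|\le10^{-4}$. The norm $\|Y_i\|$ is constant and at most $\kappa\rho/20$.

Choose $\zeta_{m-1}\in\mathbb R^2$ with $\|\zeta_{m-1}\|^2=\rho_{m-1}^2-\|Y_{m-1}\|^2\ge(0.9\rho)^2$. Obtain $\zeta_{i+1}$ from $\zeta_i$ by a step of length $\eta$ whose radial component is $(b-\eta^2)/(2\|\zeta_i\|)$ and whose tangential component is counterclockwise. Then $\|\zeta_{i+1}\|^2=\|\zeta_i\|^2+b$.

In the same frame at $\zeta_i$, the incoming step is also counterclockwise, and has radial component $(b+\eta^2)/(2\|\zeta_i\|)$. Both radial components lie in $[0,\eta/2]$, where $s\mapsto\sqrt{\eta^2-s^2}$ is 1-Lipschitz. So the steps are well defined, and
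$$
\|\zeta_{i+1}-2\zeta_i+\zeta_{i-1}\|\le\frac{2\eta^2}{\|\zeta_i\|}\le\frac{3\eta^2}\rho\le\frac1{2B}. \tag{12}
$$
Now $\|z_i\|=\rho_i$, and $v_i:=z_i-z_{i-1}$ is a unit vector. Consequently
$$
\langle v_i,z_{i-1}\rangle=u,\qquad\langle v_i,z_i\rangle=u+1\qquad(m\le i\le m'). \tag{13}
$$

*Estimates.* Let $m\le j\le i\le m'$ and $h=\min\{i-j,B\}$. We claim:

(a) $h/3\le\langle v_i,z_i-z_j\rangle\le5B$.

(b) $|\langle v_i,v_m\rangle-r_0((i-m)/B)|\le0.002$.

(c) If $i<m'$, then $\|v_{i+1}-v_i\|\le2/B$ and $|\langle v_{i+1}-v_i,z_i-z_j\rangle|\le3h/B$.

(d) $\|z_i-z_j\|\le\rho/8$.

For (a), we may assume $j<i$. The first component contributes
$$
\kappa^2B\int_{i-1}^i\Big[I\Big(\frac{s-j}B\Big)+I\Big(\frac{i-s}B\Big)\Big]ds .
$$
By Lemma A.1 and $I(s)\le s$, this lies between $\kappa^2h/2$ and $4\kappa^2B$. The planar contribution has absolute value at most $\eta^2(i-j)\le\min\{10^{-4}(i-j),b\}=10^{-4}h$.

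For (b), the function $r$ is 1-Lipschitz. The error is therefore at most $|\kappa^2-1|+1/B+10^{-3}+\eta^2$.

For (c), the first bound follows from $\|Y''\|\le1$ and (12). It implies the second bound when $i-j\le B$. Otherwise, note that $\bar r(i-k):=\langle Y_i-Y_{i-1},Y_k-Y_{k-1}\rangle$ depends only on $i-k$. So the contribution of the first component telescopes to $\bar r(i-j)-\bar r(0)$, of absolute value at most $2$. By (12), the planar contribution has absolute value at most $(3\eta^2/\rho)\,n\eta\le1$.

For (d), we have $\|z_i-z_j\|\le\kappa\rho/10+n\eta\le\rho/8$.

Now let $\hat z=z_m-20Bv_m$ and $Z_i=\{\hat z,z_m,\dots,z_i\}$. To the point $\hat z$ we assign $h=B$. For every $z\in Z_i$,
$$
\langle v_i,z_i-z\rangle\ge\frac h4,\qquad |\langle v_{i+1}-v_i,z_i-z\rangle|\le\frac{43h}B\ \ (i<m'),\qquad\|z_i-z\|\le\frac\rho4 . \tag{14}
$$
Only the first inequality, for $z=\hat z$, needs comment. If $i-m\le B$, it follows from (a), (b) and $r_0\ge0.9$ on $[0,1]$. If $i-m\ge B$, the inner product is at least $B/3-0.04B$, because $r_0\ge0$.

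Since $r_0(T)\le0.04$, estimates (a) and (b) also give
$$
\langle v_{m'},z_{m'}-z\rangle\le6B\qquad(z\in Z_{m'}). \tag{15}
$$

*The chain condition on $Z_i$.* For $m\le i<m'$, the vector $g_{i+1}-g_i$ is a positive multiple of
$$
\xi=(u+1)v_{i+1}-uv_i=v_i+(u+1)(v_{i+1}-v_i).
$$
By (13), $\langle\xi,z_i\rangle=0$. By (14), every $z\in Z_i$ then satisfies
$$
-\langle\xi,z\rangle=\langle\xi,z_i-z\rangle\ge h/4-43bh/B\ge0. \tag{16}
$$

*Extendability on $Z_{m'}$.* Let $z\in Z_{m'}$, and write its projection onto $\operatorname{span}\{z_{m'},v_{m'}\}$ as $\gamma z_{m'}-\nu v_{m'}$. The vector $e=z_{m'}-(u+1)v_{m'}$ is orthogonal to $v_{m'}$ and has norm at least $\rho/2$. From $\langle e,z_{m'}-z\rangle=(1-\gamma)\|e\|^2$, we get
$$
|1-\gamma|\le2\|z_{m'}-z\|/\rho\le1/2 .
$$
It follows that $b|1-\gamma|\le h/4$. This is clear if $h=B$. If $h<B$, then $\|z_{m'}-z\|\le h$, so $b|1-\gamma|\le\eta h$. By (14) and (15),
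$$
\nu=\langle v_{m'},z_{m'}-z\rangle-(1-\gamma)(u+1)\in[0,7B].
$$
Since $\gamma\ge1/2$, we conclude that $0\le\nu\le20B\gamma$.

*Gluing.* Let the given chain lie in a space $E$. By (13) and Lemma 4.4, the pair $(z_m,v_m)$ has the same Gram matrix in $E$ and in $E'$. Identify the two copies of this pair, and hence the planes they span. Make the orthogonal complements of this plane in $E$ and in $E'$ orthogonal to each other.

The projection of an old point $z_j$ onto $E'$ is then its projection onto the common plane. By extendability, this is a nonnegative combination of $z_m$ and $\hat z$. Both (16) and the extendability condition at $m'$ depend only on the projection onto $E'$, and both are preserved by nonnegative combinations. They therefore hold for all old points.

We have obtained an extendable chain of length $m'$. The dimension has grown by at most $C_1\log^3T\le C_1\log^3(m/b)$. ∎

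### B.9 Proof of Theorem 4.1

As in Section 4.1, assume $t=1$ and $p\ge1$. Take $A$ from Lemma 4.6, start with the chain of Lemma 4.5, and extend it while its length is less than $p$. This takes $O(\log(2+p/b))$ extensions. After truncation, we have a chain of length $p$ in dimension $O(\log^4(2+p/b))$.

If $p\ge b$, then $D^2=R^2+pb\le2pb$, so $p/b\le2p^2/D^2\le2\ell^2$. The dimension is therefore $O(\log^4(2+\ell))$ in all cases. Embed the chain in $\mathbb R^d$, and define
$$
f(x)=\max\{0,\langle g_0,x\rangle,\dots,\langle g_p,x\rangle\},\qquad x^0=z_p .
$$
The origin minimizes $f$, so $D_0\le\rho_p=D$.

By Lemma 4.4, $f(z_j)=F_j$ and $g_i\in\partial f(z_{i-1})$. By Lemma 2.1, the first $p$ steps visit $z_{p-1},\dots,z_0=Rv_0$. Homogeneity gives $f(sv_0)=s/R$ and $g_0\in\partial f(sv_0)$ for all $s>0$. So the remaining $K-p$ steps follow this ray and end at $yv_0$. Hence
$$
\frac{\Delta_K}{\Delta_0}=\frac{y/R}{F_p}=\frac yR\,q^p=W(D).
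$$
By Theorem 3.1, the run has the profile (6). Theorem 2.2 then gives $D_0^2\ge Q(w)=D^2$, so $D_0=D$. ∎
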